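# A scalar proof of asymptotic normality for empirical convergence rates of randomised quasi-Monte Carlo

Claude

*Autonomous unpublished manuscript*

## Abstract

The convergence exponent of a randomised quasi-Monte Carlo rule is usually measured as the slope of an estimated error curve. Case proved that this slope, and the difference between two paired slopes, are asymptotically normal when the errors have finite fourth moments. That proof uses the multivariate central limit theorem and the delta method. We prove the full statement with neither. An elementary inequality bounds the distance between the error of the slope and a single sample mean. The bounding statistic has a known expectation, the sum of the kurtoses divided by the number of randomisations. Markov's inequality and the central limit theorem for one real variable finish the proof. Applied to resampled data, the same inequality proves the validity of the jackknife-$t$, percentile, basic and BCa intervals, which previously rested on general resampling theory.

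## 1 Introduction

The error of a randomised quasi-Monte Carlo rule can be estimated from the spread of independent randomisations. Repeating this at several sample sizes and fitting a line on logarithmic axes gives an empirical convergence exponent. One randomisation usually serves all the sample sizes, so the points in the fit are dependent.

Case [3, Proposition 1] found the limit law of the fitted exponent under arbitrary dependence of this kind. The proof obtains a joint normal limit for the second moments, transfers it to the sample variances, and then maps it to the slope. The conclusion concerns one real number, however, and the two joint limits can be omitted.

This note reduces the slope to one sample mean before any limit is taken. It contains:

- A proof of Case's proposition under the original hypotheses, covering single contracts, pooled families and paired rules at once (Section 2.1 and Appendix B).
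- An explicit bound on the error of the reduction for every number of randomisations (Section 2.2).
- A proof from the same inequality that the four intervals of [3] have the nominal limiting coverage (Section 2.3 and Appendix C).

### 1.1 Related work

*Intervals for randomised quasi-Monte Carlo.* L'Ecuyer, Nakayama, Owen and Tuffin [8] study intervals for the value of an integral, and Owen [10] surveys the subject. The protocol for exponents and the limit statements proved here are due to Case [3], as is the device of joining the errors of two rules into one list. We know of no proof of the proposition other than the one given there.

*Linear approximation of statistics.* Approximating a statistic by the average of its influence function goes back to von Mises [13] and Hampel [6], and the delta method rests on the same idea. Pinelis and Molzon [11] bound the remainder for a smooth function of means by the squared norm of the mean vector, as a step towards Berry–Esseen bounds. Theirs is the closest technique to ours. For the slope, this kind of bound takes two lines to verify and its expectation is explicit.

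*Jackknife and bootstrap.* Miller [9] applied the jackknife to the logarithm of a sample variance, and Jaeckel [7] related the jackknife to linear approximation. General consistency theorems are given by Bickel and Freedman [1] and by Shao and Tu [12], whom Case cites for the validity of the intervals. Giordano et al. [5] use one deterministic error bound for many reweightings of the data, and Appendix C follows that idea. Our proofs invoke no theorem from these works.

### 1.2 Notation

There are $R\ge2$ randomisations, $L\ge2$ sample sizes and $C\ge1$ integrands, called contracts. Only $R$ tends to infinity. On $\mathbb R^C$ we use the Euclidean norm scaled so that $|x|^2=C^{-1}\sum_c x_c^2$. For one contract it is the absolute value. A bar over a random quantity denotes its average over the randomisations, and $\mathcal N(0,0)$ is the point mass at zero. Appendix A lists the main symbols.

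## 2 Protocol and limit theorems

Let $\mathcal W=\{n_1<\dots<n_L\}$ be the fit window. With $n_\ell$ points, randomisation $r$ estimates the $C$ integrals with an error $e_\ell^{(r)}\in\mathbb R^C$. We omit $r$ for a generic randomisation. The mean square error and the sample variance, both pooled over the contracts, are
$$
\sigma_\ell^2=\mathbb E|e_\ell|^2,\qquad
s_\ell^2=\frac1{R-1}\sum_{r=1}^R\bigl|e_\ell^{(r)}-\bar e_\ell\bigr|^2 .
$$
The unknown integrals cancel in $s_\ell^2$.

### 2.1 What the fitted slope estimates

Let $x_\ell=\log n_\ell-L^{-1}\sum_k\log n_k$. The true and fitted least-squares slopes are
$$
\beta_{\mathcal W}=\sum_\ell w_\ell\log\sigma_\ell,\qquad
\hat\beta=\sum_\ell w_\ell\log s_\ell,\qquad
w_\ell=\frac{x_\ell}{\sum_k x_k^2}.
$$
The only property of the weights that we use is $\sum_\ell w_\ell=0$. If some $s_\ell$ vanishes, $\hat\beta$ may be given an arbitrary finite value.

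**Proposition 1** (Case [3]; proof in Appendix B). Let the vectors $(e_1^{(r)},\dots,e_L^{(r)})$, $r=1,2,\dots$, be independent and identically distributed (i.i.d.), with $\mathbb E e_\ell=0$, $\sigma_\ell>0$ and $\mathbb E|e_\ell|^4<\infty$ for every $\ell$. Then
$$
\sqrt R\,(\hat\beta-\beta_{\mathcal W})\xrightarrow{d}\mathcal N(0,v_{\mathcal W}),\qquad
v_{\mathcal W}=\sum_{\ell,k}\frac{w_\ell w_k\operatorname{Cov}(|e_\ell|^2,|e_k|^2)}{4\sigma_\ell^2\sigma_k^2}.
$$
If rules $A$ and $B$ both meet these hypotheses, with limiting variances $v_A$ and $v_B$, and their errors are jointly i.i.d. over $r$, then
$$
\sqrt R\,\bigl(\hat\beta_B-\hat\beta_A-\beta_{\mathcal W,B}+\beta_{\mathcal W,A}\bigr)\xrightarrow{d}\mathcal N(0,v_A+v_B-2c_{AB}),
$$
where
$$
c_{AB}=\sum_{\ell,k}\frac{w_\ell w_k\operatorname{Cov}(|e_{A,\ell}|^2,|e_{B,k}|^2)}{4\sigma_{A,\ell}^2\sigma_{B,k}^2}.
$$
This last sum vanishes for independently randomised rules.

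For $C=1$ this is the proposition of [3], and for $C>1$ it includes the extension to families stated after it. The limiting variances may be zero.

### 2.2 Reduction to one sample mean

The standardised error $z_\ell$ and its centred square $y_\ell$ both have mean zero. We define them together with a real variable $Y$ and a statistic $T$:
$$
z_\ell=\frac{e_\ell}{\sigma_\ell},\qquad
y_\ell=|z_\ell|^2-1,\qquad
Y=\frac12\sum_\ell w_\ell y_\ell,\qquad
T=\sum_\ell\bigl(|\bar z_\ell|^2+\bar y_\ell^{\,2}\bigr). \tag{1}
$$
Write $\kappa_\ell=\mathbb E|z_\ell|^4$ for the kurtosis, $K=\sum_\ell\kappa_\ell$ and $\omega=\max_\ell|w_\ell|$. The proof consists of checking two facts:
$$
|\hat\beta-\beta_{\mathcal W}-\bar Y|\le\omega T\quad\text{whenever }T\le\tfrac18, \tag{2}
$$
$$
\mathbb E\,T=K/R. \tag{3}
$$
With Markov's inequality they give, for every $R\ge2$,
$$
\mathbb P\bigl(|\hat\beta-\beta_{\mathcal W}-\bar Y|>\omega\varepsilon\bigr)\le\frac{K}{R\varepsilon},\qquad 0<\varepsilon\le\tfrac18. \tag{4}
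$$
The error of the slope is thus $\bar Y$ up to a term of order $1/R$ in probability.

### 2.3 Validity of the intervals

Let $\hat\beta^*$ be the slope of $R$ whole randomisations drawn from the sample with replacement. Write $\mathbb P^*$ for probability given the sample, and $q_p$ for the $p$-quantile of $\hat\beta^*$ under $\mathbb P^*$. Let $\hat\beta_{(r)}$ be the slope without randomisation $r$, and $\bar\beta_{(\cdot)}$ the average of these slopes. Put
$$
D_r=(R-1)\bigl(\bar\beta_{(\cdot)}-\hat\beta_{(r)}\bigr),\qquad
\widehat{\mathrm{se}}_J^{\,2}=\frac{\sum_rD_r^2}{R(R-1)},\qquad
\xi_p=\Phi^{-1}(p),
$$
where $\Phi$ is the standard normal distribution function. Case considers four intervals.

- Percentile: $[q_{0.025},\,q_{0.975}]$.
- Basic: $[2\hat\beta-q_{0.975},\,2\hat\beta-q_{0.025}]$.
- BCa [4]: the percentile interval with each level $p$ replaced by
$$
\Phi\Bigl(\hat b+\frac{\hat b+\xi_p}{1-\hat a(\hat b+\xi_p)}\Bigr),\qquad
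\hat b=\Phi^{-1}\bigl(\mathbb P^*(\hat\beta^*<\hat\beta)\bigr),\qquad
\hat a=\frac{\sum_rD_r^3}{6(\sum_rD_r^2)^{3/2}}.
$$
- Jackknife-$t$: $\hat\beta\pm t_{R-1,\,0.975}\,\widehat{\mathrm{se}}_J$.

**Proposition 2** (proof in Appendix C). Assume the hypotheses of Proposition 1 and $v_{\mathcal W}>0$. Almost surely, $R\,\widehat{\mathrm{se}}_J^{\,2}\to v_{\mathcal W}$ and the conditional law of $\sqrt R(\hat\beta^*-\hat\beta)$ converges to $\mathcal N(0,v_{\mathcal W})$. Each of the four intervals contains $\beta_{\mathcal W}$ with probability tending to $0.95$. The coverage statement also holds when $\mathbb P^*$ is estimated from $N_B\to\infty$ draws. The corresponding conclusions hold for a difference of slopes if whole pairs are resampled and $v_A+v_B-2c_{AB}>0$.

## 3 Comparison with the earlier proof

Our proof of Proposition 1 quotes two textbook facts about real random variables [2, Theorems 27.1 and 25.4].

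- If $Y$ has mean zero and finite variance, the average of $R$ independent copies satisfies $\sqrt R\,\bar Y\xrightarrow{d}\mathcal N(0,\operatorname{Var}Y)$.
- Adding a term that tends to zero in probability does not change a limit in distribution.

The proof in [3] uses the vector forms of both facts, followed by the delta method. The table compares the steps.

| Step | Argument in [3] | Argument here |
|---|---|---|
| Joint limit of the second moments | Multivariate central limit theorem | Not needed |
| Joint limit of the sample variances | Tightness and Slutsky's lemma | Not needed |
| Limit of the slope | Multivariate delta method | (2), (3) and the scalar theorem |
| Limiting variance | Gradient and covariance matrix | $\operatorname{Var}Y$ |
| Jackknife and bootstrap | Cited theory [12] | (2) and (3) for the empirical law |

The scalar central limit theorem cannot be avoided, because the proposition contains it. Let $X$ have mean zero and finite variance, with positive and negative parts $X^+$ and $X^-$, and let $\eta$ be an independent symmetric sign. Take $L=2$, $e_1=\eta\sqrt{1+X^-}$ and $e_2=\eta\sqrt{1+X^+}$. Then $\sigma_1=\sigma_2$ and $w_1=-w_2$, so $Y=w_2X/(2\sigma_1^2)$. By (4), Proposition 1 for these errors is equivalent to the central limit theorem for $X$.

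## 4 Conclusions

The error of a fitted exponent is one sample mean plus a remainder controlled by the kurtoses. This gives the limit law without a joint limit for the error curve. The inequality behind the reduction holds for arbitrary data, so it also applies to the bootstrap and the jackknife. The coverage statements remain asymptotic and require finite fourth moments. They are compatible with the undercoverage that Case observed for high-kurtosis errors at moderate $R$.

## Appendix A Notation

| Symbol | Meaning | Symbol | Meaning |
|---|---|---|---|
| $e_\ell$ | error with $n_\ell$ points | $z_\ell,\ y_\ell$ | standardised error and its centred square |
| $\beta_{\mathcal W},\ \hat\beta$ | true and fitted slopes | $Y$ | contribution of one randomisation |
| $w_\ell$ | least-squares weight | $T$ | statistic bounding the remainder |
| $\omega$ | largest absolute weight | $K$ | sum of the kurtoses $\kappa_\ell$ |

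## Appendix B Proof of Proposition 1

*Proof.* In the notation (1), $\frac{R-1}{R}\,s_\ell^2/\sigma_\ell^2=1+\bar y_\ell-|\bar z_\ell|^2$. The factor $\frac{R-1}{R}$ cancels from the slope because the weights sum to zero. Hence, when the sample variances are positive,
$$
\hat\beta-\beta_{\mathcal W}=\frac12\sum_\ell w_\ell\log\bigl(1+\bar y_\ell-|\bar z_\ell|^2\bigr).
$$
Suppose that $T\le\frac18$. For a fixed $\ell$ put $a=|\bar z_\ell|^2$, $b=\bar y_\ell$ and $u=b-a$. Then $u^2\le2a^2+2b^2\le a+2b^2\le\frac14$. In particular $s_\ell>0$, and $u-\log(1+u)=u^2\int_0^1\frac{t\,dt}{1+tu}$ lies in $[0,u^2]$. Therefore
$$
|\log(1+u)-b|\le a+u^2\le2(a+b^2).
$$
Multiplying by $|w_\ell|/2$ and summing over $\ell$ gives (2).

Averaging $R$ i.i.d. centred terms divides the mean square by $R$. Thus $\mathbb E|\bar z_\ell|^2=1/R$ and $\mathbb E\bar y_\ell^{\,2}=(\kappa_\ell-1)/R$, which gives (3).

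By Markov's inequality $\sqrt R\,T\to0$ in probability. So by (2), $\sqrt R(\hat\beta-\beta_{\mathcal W})$ has the same limit law as $\sqrt R\,\bar Y$. This law is $\mathcal N(0,\operatorname{Var}Y)$, and $\operatorname{Var}Y=v_{\mathcal W}$ by bilinearity.

A difference of slopes is the case of the $2L$ errors $(e_A,e_B)$ with weights $(-w,w)$. There $Y=Y_B-Y_A$, with variance $v_A+v_B-2c_{AB}$, and $c_{AB}=\operatorname{Cov}(Y_A,Y_B)$ is zero for independent rules. ∎

## Appendix C Proof of Proposition 2

We use two further textbook results [2, Theorems 22.1 and 26.3]. Averages of integrable i.i.d. variables converge almost surely to their mean. Pointwise convergence of characteristic functions to a characteristic function implies convergence in distribution.

*Proof.* Write $v=v_{\mathcal W}$. The weights $(-w,w)$ again cover paired rules, so one argument suffices.

*The empirical law.* Inequality (2) is algebraic. It holds for any list of at least two vectors and any positive numbers $\sigma_\ell$. Since a shift does not change a sample variance, we may replace $e_\ell$ by $e_\ell-\bar e_\ell$ and $\sigma_\ell^2$ by $\hat\sigma_\ell^2=\frac{R-1}{R}s_\ell^2$, and then apply (2) to a resample or a subsample. This replacement turns $\beta_{\mathcal W}$ into $\hat\beta$.

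Let $\hat z_\ell^{(r)}$, $\hat y_\ell^{(r)}$ and $\hat Y_r$ be the resulting values of (1) for randomisation $r$. Each sums to zero over $r$. Almost surely,
$$
\hat K=\frac1R\sum_{r,\ell}|\hat z_\ell^{(r)}|^4\to K,\qquad
\hat v=\frac1R\sum_r\hat Y_r^2\to v,\qquad
\delta=\frac{\max_r|\hat Y_r|}{\sqrt R}\to0. \tag{5}
$$
The first two limits follow from the strong law, because $\hat K$ and $\hat v$ are polynomials in the $\hat\sigma_\ell^{-2}$ and in sample moments of order at most four. For the third, convergence of $R^{-1}\sum_r|e_\ell^{(r)}|^4$ forces $|e_\ell^{(R)}|^4/R\to0$. Hence $\max_{r\le R}|e_\ell^{(r)}|^2=o(\sqrt R)$, while $\bar e_\ell\to0$ and $\hat\sigma_\ell\to\sigma_\ell$. In the next two steps we fix a sequence of data for which these limits hold.

*The bootstrap.* For a resample, (3) reads $\mathbb E^*T=\hat K/R$. By (2) and Markov's inequality, $\sqrt R(\hat\beta^*-\hat\beta)$ differs from $R^{-1/2}\sum_r\hat Y_r^*$ by a term tending to zero in $\mathbb P^*$-probability. Here the $\hat Y_r^*$ are independent uniform draws from $\hat Y_1,\dots,\hat Y_R$. Since $|e^{\mathrm ix}-1-\mathrm ix+x^2/2|\le|x|^3/6$, the characteristic function of this normalised sum at $\theta$ is
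$$
\Bigl(1-\frac{\theta^2\hat v}{2R}+O\Bigl(\frac{|\theta|^3\delta\,\hat v}{R}\Bigr)\Bigr)^R\longrightarrow e^{-\theta^2v/2}.
$$
The conditional law therefore converges to $\mathcal N(0,v)$.

*The jackknife.* Deleting randomisation $r$ leaves the averages $-\hat z_\ell^{(r)}/(R-1)$ and $-\hat y_\ell^{(r)}/(R-1)$. The corresponding values $T_r$ of $T$ satisfy $\sum_rT_r=R\hat K/(R-1)^2$, so all of them are at most $\frac18$ for large $R$. Summing (2) over the deletions gives
$$
\sum_r\bigl|(R-1)(\hat\beta-\hat\beta_{(r)})-\hat Y_r\bigr|\le\frac{\omega R\hat K}{R-1}\le2\omega\hat K.
$$
Centring a list at most doubles the sum of its absolute values, and the $\hat Y_r$ are already centred. Thus $\sum_r|D_r-\hat Y_r|\le4\omega\hat K$. The vectors $(D_r)$ and $(\hat Y_r)$ therefore stay a bounded distance apart in both the Euclidean and the maximum norm. By (5),
$$
R\,\widehat{\mathrm{se}}_J^{\,2}=\frac{\sum_rD_r^2}{R-1}\to v,\qquad
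|\hat a|\le\frac{\max_r|D_r|}{6(\sum_rD_r^2)^{1/2}}\to0.
$$

*Coverage.* The distribution function of $\mathcal N(0,v)$ is continuous and strictly increasing. The bootstrap limit therefore gives $\hat b\to0$, and $\sqrt R(q_{p_R}-\hat\beta)\to\xi_p\sqrt v$ whenever $p_R\to p\in(0,1)$. The BCa levels tend to the unadjusted ones, and $t_{R-1,\,0.975}\to\xi_{0.975}$. Almost surely, then, all four intervals have endpoints
$$
\hat\beta+R^{-1/2}\bigl(\pm\xi_{0.975}\sqrt v+o(1)\bigr).
$$
By Proposition 1, the probability of missing $\beta_{\mathcal W}$ tends to $0.025$ on each side.

With $N_B$ draws, each bootstrap probability is replaced by an unbiased proportion whose conditional variance is at most $1/(4N_B)$. If $N_B\to\infty$, the estimated distribution function of $\sqrt R(\hat\beta^*-\hat\beta)$ converges pointwise in probability to the same limit, and $\hat b\to0$ in probability. By monotonicity the quantile limits also hold in probability. So does the expansion of the endpoints, and the limiting coverage is again $0.95$. ∎
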